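\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\AltMin}{\texttt{AltMin}}

\begin{document}

\title{Inductive Matrix Completion and Matrix Sensing:\\
When Restricted Isometry is Necessary}
\author{Claude}
\date{Autonomous unpublished manuscript}
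\maketitle

\begin{abstract}
Guarantees for factorized low rank recovery that hold for all ground truths at
once are usually derived from the restricted isometry property (RIP). In
inductive matrix completion (IMC) with $d_1$ row features and $d_2$ column
features, the RIP requires order $d_1d_2$ observations, enough to ignore the
rank altogether. We show that this cost is inherent.
(i) For every sensing operator and every rank $r$, alternating minimization has
a uniform local linear rate if and only if a rank-$2r$ RIP holds in some pair of
bases. The constants do not depend on the rank or the dimensions.
(ii) Every IMC instance with at most $10^{-4}d_1d_2$ observations has bad local
minima for some ground truth, whatever the features and the sampling pattern.
For Gaussian features the threshold is exactly $d_1d_2/2$.
(iii) In the symmetric rank-one case, namely real phase retrieval, we determine
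precisely which measurement designs have no bad local minima: a single
fourth-moment ratio must be at least $2/\sqrt3-1$.
\end{abstract}

\section{Introduction}
In inductive matrix completion (IMC), one observes a set $\Omega$ of entries of a
matrix $X^*=AM^*B^\top$. The feature matrices $A\in\R^{n_1\times d_1}$ and
$B\in\R^{n_2\times d_2}$ are known, and the rank-$r$ matrix
$M^*\in\R^{d_1\times d_2}$ is to be found \cite{JD13,XJZ13}. This is an instance
of matrix sensing, in which $M^*$ is observed through a general linear operator
\cite{RFP10}. Practical solvers for both problems write the unknown as $UV^\top$
and minimize the squared residual over the two factors.

Zilber and Nadler \cite{ZN22} proved that for $\mu$-incoherent features,
$|\Omega|\gtrsim\mu^2d_1d_2\log n$ random entries give a sensing operator with the
restricted isometry property (RIP), where $n=\max\{n_1,n_2\}$. They deduced that
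the factorized objective has no bad local minima, and that a Gauss-Newton method
minimizes it quickly. Since the RIP does not involve $M^*$, their argument covers
all ground truths simultaneously and needs no unverifiable assumption on the
unknown matrix.

The price is the sample size. With that many observations, ordinary least squares
recovers $M^*$ without using its rank. In contrast, for Gaussian features, nuclear
norm minimization recovers all rank-$r$ matrices from $\mathcal O(r(d_1+d_2))$
observations \cite{CZ15}, a regime in which the RIP fails. Is the RIP, and with it
the quadratic sample size, merely a convenient proof technique for the factorized
approach? We give three results which show that it is not. They are summarized in
Table~\ref{table:summary}.

\renewcommand{\arraystretch}{1.35}
\begin{table}[t]
\caption{Conditions for guarantees that hold for all ground truths at once. Here
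$m$ is the number of observations, $K_{2r}$ is the RIP condition number in the
best bases, and $\rho$ is defined in \eqref{eq:rho}.}
\label{table:summary}
\centering\small
\begin{tabular}{llll}
\hline
Setting & Guarantee & Condition & Status\\
\hline
Any operator, any rank & uniform local rate of \AltMin & $K_{2r}=\mathcal O(1)$ & necessary and sufficient\\
Any operator, rank one & basin of constant size & $K_{2}=\mathcal O(1)$ & necessary and sufficient\\
IMC, any $A,B,\Omega$ & no bad local minima & $m>10^{-4}d_1d_2$ & necessary\\
IMC, Gaussian features & no bad local minima & $m>d_1d_2/2$ & sharp threshold\\
Phase retrieval, any design & no bad local minima & $\rho\ge 2/\sqrt3-1$ & necessary and sufficient\\
Phase retrieval, Gaussian & no bad local minima & $m>d^2/\sqrt{12}$ & sharp threshold\\
\hline
\end{tabular}
\end{table}

First, we prove a converse to RIP-based convergence theory for arbitrary sensing
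operators (Theorem~\ref{thm:main}). If alternating minimization (\AltMin) has
local rate at most $\tau^2$ at every rank-$r$ matrix, then in suitable bases the
operator satisfies a rank-$2r$ RIP with condition number at most
$((1+\tau)/(1-\tau))^8$. The change of bases cannot be avoided, since \AltMin{}
is invariant under it.

Second, we show that no choice of features or of observed entries removes the bad
local minima of IMC with $o(d_1d_2)$ observations (Theorem~\ref{thm:lower}). As a
guarantee for all ground truths, the bound of \cite{ZN22} is therefore optimal up
to the factor $\mu^2\log n$ for \emph{every} pair $A,B$. For Gaussian features we
locate the transition exactly (Theorem~\ref{thm:gauss}): the rank constraint saves
a factor of two over least squares.

Third, for real phase retrieval we give an exact characterization of the designs
without bad local minima (Theorem~\ref{thm:pr}). It holds in every dimension and
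involves no randomness.

The hard ground truths that we construct depend on the measurements. Our results
do not restrict guarantees for a single matrix that is fixed before sampling.

{\bf Notation.}
We write $\|X\|_2$, $\|X\|_F$ and $\|X\|_*$ for the spectral, Frobenius and nuclear
norms, and $\sigma_i(X)$ for the $i$-th largest singular value. For subspaces
$\cU\subseteq\R^{d_1}$ and $\cV\subseteq\R^{d_2}$, the \emph{block}
$\cU\otimes\cV$ is the space of matrices with columns in $\cU$ and rows in $\cV$.
Given a linear map $\cA$ on matrices, we abbreviate
\[
|X|=\|\cA(X)\|,\qquad |X|_{\cU,\cV}=\min_{N\in\cU\otimes\cV}|X-N| .
\]

\section{Problem Formulation}\label{sec:problem}
Let $\cA:\R^{d_1\times d_2}\to\R^m$ be linear. For a ground truth $M^*$ of rank
$r$, the factorized objective is
\begin{equation}\label{eq:f}
f(U,V)=\|\cA(UV^\top-M^*)\|^2,\qquad U\in\R^{d_1\times r},\ V\in\R^{d_2\times r}.
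\end{equation}
We also write $f(M)$ when $M=UV^\top$. A local minimum is \emph{bad} if
$UV^\top\neq M^*$. In IMC, $m=|\Omega|$ and
\begin{equation}\label{eq:imc}
\cA(M)_i=a_i^\top Mb_i,\qquad i=1,\dots,m,
\end{equation}
where $a_i$ and $b_i$ are the rows of $A$ and $B$ that correspond to the $i$-th
observed entry. Positive weights on the entries can be absorbed into these
vectors.

We call $\cA$ \emph{identifiable} if its kernel contains no nonzero matrix of rank
at most $2r$. Otherwise, some rank-$r$ ground truth has a second exact solution.
We assume throughout that $2r\le\min\{d_1,d_2\}$. For larger $r$, identifiability
already forces $m\ge d_1d_2$.

The substitution $(U,V)\mapsto(PU,QV)$ with invertible $P,Q$ does not affect the
local minima of \eqref{eq:f}. In IMC it is a linear recoding of the features. We
therefore measure the RIP in the most favorable bases.

\begin{definition}\label{def:K}
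$K_k(\cA)$ is the infimum of all $L$ for which there are invertible $P,Q$ such
that
\begin{equation}\label{eq:rip}
\|PXQ^\top\|_F^2\le\|\cA(X)\|^2\le L\,\|PXQ^\top\|_F^2
\qquad\text{whenever }\rank(X)\le k .
\end{equation}
\end{definition}
A rank-$k$ RIP with constant $\delta$ gives \eqref{eq:rip} with
$L=(1+\delta)/(1-\delta)$.

A sweep of \AltMin{} minimizes \eqref{eq:f} exactly over $V$ and then over $U$.
For identifiable $\cA$, this defines a smooth map on the rank-$r$ matrices near
$M^*$, which fixes $M^*$. Its \emph{local rate} is the spectral radius of its
derivative at $M^*$.

\begin{definition}\label{def:tau}
$\tau_r(\cA)$ is the square root of the largest local rate of \AltMin{} over all
ground truths of rank $r$, and $\omega_r(\cA)=(1+\tau_r)/(1-\tau_r)$.
\end{definition}

\section{Necessity of the RIP}\label{sec:main}
The next theorem, proven in Appendix~\ref{app:main}, shows that
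Definitions~\ref{def:K} and~\ref{def:tau} describe the same property.

\begin{theorem}\label{thm:main}
For every identifiable operator $\cA$,
\[
\omega_r(\cA)\ \le\ K_{2r}(\cA)\ \le\ \omega_r(\cA)^8 .
\]
\end{theorem}

The first inequality is the familiar direction, and the second is the converse.
The local rate at $M^*$ is determined by one angle in the tangent space at $M^*$.
The theorem turns a bound on all these angles into a single pair of bases that
works for all matrices of rank $2r$. Splitting a matrix into halves repeatedly
would lose a factor $\omega_r^{\log r}$. We avoid this loss by applying random
signs to an extremal matrix, once for the norm $|\cdot|$ and once for its dual.

Since $K_{2r}<3$ rules out bad local minima (Lemma~\ref{lem:three}), fast local
convergence has a global consequence.

\begin{corollary}\label{cor:localglobal}
If $\cA$ is identifiable and $\tau_r(\cA)\le1/15$, then for every $M^*$ of rank
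$r$, each critical point of \eqref{eq:f} either satisfies $UV^\top=M^*$ or is a
strict saddle.
\end{corollary}

\subsection{Basins of attraction}
For rank one, the RIP is also necessary for an algorithm-independent property. Let
$\beta(\cA)$ be the infimum of $f(u,v)/\|\cA(M^*)\|^2$ over all rank-one $M^*$ and
all critical points with $uv^\top\ne M^*$. Such points are fixed points of gradient
descent, of \AltMin{} and of the Gauss-Newton method of \cite{ZN22}. Hence none of
these methods can be guaranteed to succeed from every initialization whose
relative squared residual is below a given level, if that level exceeds $\beta$.
The following result is proven in Appendix~\ref{app:critical}.

\begin{proposition}\label{prop:basin}
Let $r=1$ and let $\cA$ be identifiable. Then
\[
\tfrac49\,K_2^{-2}\ \le\ \beta\ \le\ 1-\tau_1^2\ \le\ 4\,K_2^{-1/8}.
\]
\end{proposition}

\begin{remark}\label{rem:example}
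For general operators, critical points cannot be replaced here by local minima. On
$2\times2$ matrices, let
\[
|X|^2=(X_{11}+X_{22})^2+(X_{12}-X_{21})^2
+\varepsilon\big[(X_{11}-X_{22})^2+(X_{12}+X_{21})^2\big].
\]
Then $K_2=1/\varepsilon$ for $0<\varepsilon<1$. However,
$|uv^\top|^2=(1+\varepsilon)\|u\|^2\|v\|^2$, so \eqref{eq:f} is an unweighted
rank-one approximation problem and has no bad local minima. The next two sections
use the rank-one form of the measurements \eqref{eq:imc}.
\end{remark}

\section{Bad Local Minima in IMC}\label{sec:imc}
The following theorem, proven in Appendix~\ref{app:lower}, allows the features, the
observed entries and their weights to be designed jointly and arbitrarily.

\begin{theorem}\label{thm:lower}
Let $\cA$ be an identifiable operator of the form \eqref{eq:imc}, and put
$t=d_1d_2/m$.
\begin{enumerate}
\item[(i)] For some $M^*$ of rank $r$, the local rate of \AltMin{} is at least
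$1-32/t$.
\item[(ii)] If $J=\lfloor\sqrt t/50\rfloor\ge2$, then for some $M^*$ of rank $r$,
the objective \eqref{eq:f} has at least $2^{J-2}$ bad local minima with distinct
products $UV^\top$. Along any continuous path from one of them to a global
minimum, the objective at least triples.
\end{enumerate}
\end{theorem}

For example, let $d_1=d_2=d$ and $m=\mathcal O(rd)$, the sample size at which
convex relaxation recovers every ground truth from Gaussian features. Then some
ground truth has $\exp(c\sqrt{d/r})$ bad local minima, once $d/r$ is large.

\subsection{A sharp threshold for Gaussian features}
Suppose that the vectors $a_i,b_i$ are independent and standard Gaussian. With
probability tending to one, this is the situation in IMC with Gaussian $A,B$,
uniform sampling and $n_1,n_2\gg m^2$, as no row or column is then sampled twice.

\begin{theorem}\label{thm:gauss}
Fix $r$, and let $d_1\asymp d_2\to\infty$ with $m/(d_1d_2)\to\gamma\in(0,\infty)$.
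The following hold with probability tending to one.
\begin{enumerate}
\item[(i)] If $\gamma>1/2$, then for every $M^*$ of rank $r$, each critical point
of \eqref{eq:f} either satisfies $UV^\top=M^*$ or is a strict saddle.
\item[(ii)] If $\gamma<1/2$, then \eqref{eq:f} has a bad local minimum for some
$M^*$ of rank $r$ and condition number at most $2$.
\end{enumerate}
\end{theorem}
The proof appears in Appendix~\ref{app:gauss}.

\section{An Exact Criterion in the Symmetric Case}\label{sec:pr}
Take $A=B$ and $M^*=yy^\top$, and observe only diagonal entries of $X^*$. This is
real phase retrieval, with the objective
\begin{equation}\label{eq:pr}
f(x)=\sum_{i=1}^m\big((a_i^\top x)^2-(a_i^\top y)^2\big)^2 .
\end{equation}
Assume that $a_1,\dots,a_m$ span $\R^d$ with $d\ge2$, and define
\begin{equation}\label{eq:rho}
\rho=\min_{u,v\neq0}\
\frac{\sum_i(a_i^\top u)^2(a_i^\top v)^2}
{\big(\sum_i(a_i^\top u)^4\big)^{1/2}\big(\sum_i(a_i^\top v)^4\big)^{1/2}} .
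\end{equation}
The condition $\rho>0$ is the complement property of \cite{BCE06}, which
characterizes the designs that determine every $y$ up to sign. The same quantity
decides whether the landscape is benign.

\begin{theorem}\label{thm:pr}
The objective \eqref{eq:pr} has no local minima other than $\pm y$, for every
$y\in\R^d$, if and only if
\[
\rho\ \ge\ \rho_*=\frac2{\sqrt3}-1 .
\]
\end{theorem}

\begin{corollary}\label{cor:pr}
Every design with this property has $m\ge d^2/126$. For standard Gaussian vectors
with $d\to\infty$ and $m/d^2\to\gamma\in(0,\infty)$, the probability of the
property tends to one if $\gamma>1/\sqrt{12}$, and to zero if
$\gamma<1/\sqrt{12}$.
\end{corollary}

Both results are proven in Appendix~\ref{app:pr}. Sufficiency reduces to a
computation in a plane. Necessity is harder, because a local minimum within a plane
is usually a saddle in $\R^d$. We show that this does not happen in a plane that
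attains the minimum in \eqref{eq:rho}.

\section{Comparison to Prior Art}\label{sec:prior}
\textbf{Guarantees from the RIP.} The RIP implies linear convergence of \AltMin{}
\cite{JNS13} and the absence of bad local minima \cite{BNS16,GJZ17}. The sharp
constant for the latter is $\delta=1/2$, or condition number $3$
\cite{ZJSL18,ZSL19,Zha21}; see also \cite{MZ26}. Sharpness there means that
\emph{some} operator with a larger constant fails. Theorems~\ref{thm:main},
\ref{thm:lower} and~\ref{thm:pr} instead constrain \emph{every} operator in their
respective classes. We are not aware of earlier converses of this kind.

\textbf{Guarantees without the RIP.} It is known that Gaussian rank-one
measurements violate the RIP at near-linear sample sizes \cite{CZ15,ZJD15}. This
has motivated analyses that bypass it, including landscape results for phase
retrieval with a fixed signal \cite{SQW18,CHLW23}, sample-efficient algorithms for
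IMC with an incoherent target \cite{ZDG18,YM26}, and landscape results beyond the
RIP for rank-one measurements \cite{McR26}. By Theorem~\ref{thm:lower} and
Corollary~\ref{cor:pr}, no subquadratic landscape guarantee for these problems can
be at once unregularized, exactly parametrized and uniform over the ground truth.

\textbf{Bad local minima.} Sign patterns give exponentially many bad local minima
in specially constructed matrix completion instances \cite{YZLS22}.
Theorem~\ref{thm:lower} finds such patterns inside an arbitrary design, using
operator scaling \cite{Gur04}. The limiting $2\times2$ problem in
Theorem~\ref{thm:gauss} is an asymmetric analogue of the example in \cite{ZJSL18}.

\textbf{Other tools.} The description of the local rate of \AltMin{} by subspace
projections is standard \cite{ORU18}. Our normal form for $2\times2$ blocks is a
real analogue of the two-qubit normal form of \cite{VDD01}. The separation of large
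and small measurements in Lemma~\ref{lem:gauss} follows \cite{ALPT10}.

\section{Summary and Discussion}
For guarantees that cover all ground truths, the RIP is equivalent to a uniform
local rate of \AltMin, and order $d_1d_2$ observations are needed to remove the bad
local minima of IMC. For Gaussian features, this gives an unconditional gap of
order $\min\{d_1,d_2\}/r$ between the sample sizes required by the convex
relaxation and by the factorized objective \eqref{eq:f}.

Two questions remain open. We have not proved that for asymmetric IMC the absence
of bad local minima implies a bounded $K_{2r}$. We obtained the corresponding
sample size bound, and an exact criterion only in the symmetric rank-one case. By
Remark~\ref{rem:example}, a proof must use the form \eqref{eq:imc}. We also do not
know the best exponent in Theorem~\ref{thm:main}.

\begin{thebibliography}{CHLW23}\small
\bibitem[ALPT10]{ALPT10} R.~Adamczak, A.~Litvak, A.~Pajor and N.~Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. \emph{J. Amer. Math. Soc.}, 2010.
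\bibitem[BCE06]{BCE06} R.~Balan, P.~Casazza and D.~Edidin. On signal reconstruction without phase. \emph{Appl. Comput. Harmon. Anal.}, 2006.
\bibitem[BNS16]{BNS16} S.~Bhojanapalli, B.~Neyshabur and N.~Srebro. Global optimality of local search for low rank matrix recovery. \emph{NeurIPS}, 2016.
\bibitem[CHLW23]{CHLW23} J.-F.~Cai, M.~Huang, D.~Li and Y.~Wang. Nearly optimal bounds for the global geometric landscape of phase retrieval. \emph{Inverse Problems}, 2023.
\bibitem[CZ15]{CZ15} T.~T.~Cai and A.~Zhang. ROP: Matrix recovery via rank-one projections. \emph{Ann. Statist.}, 2015.
\bibitem[GJZ17]{GJZ17} R.~Ge, C.~Jin and Y.~Zheng. No spurious local minima in nonconvex low rank problems: A unified geometric analysis. \emph{ICML}, 2017.
\bibitem[Gur04]{Gur04} L.~Gurvits. Classical complexity and quantum entanglement. \emph{J. Comput. System Sci.}, 2004.
\bibitem[JD13]{JD13} P.~Jain and I.~Dhillon. Provable inductive matrix completion. arXiv:1306.0626, 2013.
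\bibitem[JNS13]{JNS13} P.~Jain, P.~Netrapalli and S.~Sanghavi. Low-rank matrix completion using alternating minimization. \emph{STOC}, 2013.
\bibitem[McR26]{McR26} A.~D.~McRae. Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. arXiv:2609.06146, 2026.
\bibitem[Mil68]{Mil68} J.~Milnor. \emph{Singular Points of Complex Hypersurfaces}. Princeton University Press, 1968.
\bibitem[MZ26]{MZ26} A.~D.~McRae and R.~Y.~Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.
\bibitem[Olv99]{Olv99} P.~Olver. \emph{Classical Invariant Theory}. Cambridge University Press, 1999.
\bibitem[ORU18]{ORU18} I.~Oseledets, M.~Rakhuba and A.~Uschmajew. Alternating least squares as moving subspace correction. \emph{SIAM J. Numer. Anal.}, 2018.
\bibitem[RFP10]{RFP10} B.~Recht, M.~Fazel and P.~Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. \emph{SIAM Review}, 2010.
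\bibitem[SQW18]{SQW18} J.~Sun, Q.~Qu and J.~Wright. A geometric analysis of phase retrieval. \emph{Found. Comput. Math.}, 2018.
\bibitem[VDD01]{VDD01} F.~Verstraete, J.~Dehaene and B.~De~Moor. Local filtering operations on two qubits. \emph{Phys. Rev. A}, 2001.
\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[XJZ13]{XJZ13} M.~Xu, R.~Jin and Z.-H.~Zhou. Speedup matrix completion with side information: Application to multi-label learning. \emph{NeurIPS}, 2013.
\bibitem[YM26]{YM26} Y.~Yang and C.~Ma. Sample-efficient inductive matrix completion with noise and inexact side-information. arXiv:2605.17189, 2026.
\bibitem[YZLS22]{YZLS22} B.~Yal\c{c}{\i}n, H.~Zhang, J.~Lavaei and S.~Sojoudi. Factorization approach for low-complexity matrix completion problems: Exponential number of spurious solutions and failure of gradient methods. \emph{AISTATS}, 2022.
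\bibitem[ZDG18]{ZDG18} X.~Zhang, S.~Du and Q.~Gu. Fast and sample efficient inductive matrix completion via multi-phase Procrustes flow. \emph{ICML}, 2018.
\bibitem[Zha21]{Zha21} R.~Y.~Zhang. Sharp global guarantees for nonconvex low-rank matrix recovery in the overparameterized regime. arXiv:2104.10790, 2021.
\bibitem[ZJD15]{ZJD15} K.~Zhong, P.~Jain and I.~Dhillon. Efficient matrix sensing using rank-1 Gaussian measurements. \emph{ALT}, 2015.
\bibitem[ZJSL18]{ZJSL18} R.~Y.~Zhang, C.~Josz, S.~Sojoudi and J.~Lavaei. How much restricted isometry is needed in nonconvex matrix recovery? \emph{NeurIPS}, 2018.
\bibitem[ZN22]{ZN22} P.~Zilber and B.~Nadler. Inductive matrix completion: No bad local minima and a fast algorithm. \emph{ICML}, 2022. arXiv:2201.13052.
\bibitem[ZSL19]{ZSL19} R.~Y.~Zhang, S.~Sojoudi and J.~Lavaei. Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery. \emph{JMLR}, 2019.
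\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main} (Necessity of the RIP)}\label{app:main}
Write $\tau=\tau_r$ and $\omega=\omega_r$. Two matrices are called
$\cA$-orthogonal if their images under $\cA$ are orthogonal.

\subsection{Auxiliary lemmas}
\begin{lemma}\label{lem:angle}
Let $\dim\cU,\dim\cV\le r$. For all $Y\in\cU\otimes\R^{d_2}$ and
$Y'\in\R^{d_1}\otimes\cV$,
\begin{equation}\label{eq:angle}
|Y+Y'|_{\cU,\cV}^2\le\omega\,|Y-Y'|_{\cU,\cV}^2 .
\end{equation}
Moreover, $\omega$ is finite, and equality holds with nonzero sides for some
choice with $\dim\cU=\dim\cV=r$.
\end{lemma}

\begin{proof}
First let $\dim\cU=\dim\cV=r$. Put $S_1=\cA(\cU\otimes\R^{d_2})$ and
$S_2=\cA(\R^{d_1}\otimes\cV)$, and let $\Pi_1,\Pi_2$ be the orthogonal projectors
onto them. By identifiability, $S_1\cap S_2=\cA(\cU\otimes\cV)$, and all three
spaces depend smoothly on $(\cU,\cV)$. Let $c(\cU,\cV)<1$ be the largest inner
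product of unit vectors in $S_1$ and $S_2$ that are orthogonal to $S_1\cap S_2$.

If $M$ has column space $\cU$, the first half of a sweep produces $M'$ with
$\cA(M'-M^*)=(I-\Pi_1)\cA(M-M^*)$. The second half is analogous. Thus, when
$\cU,\cV$ are the column and row spaces of $M^*$, the derivative of the sweep is
similar to $(I-\Pi_2)(I-\Pi_1)$ acting on $S_1+S_2$. Decomposing this space
according to the principal angles between $S_1$ and $S_2$ shows that the spectral
radius is $c(\cU,\cV)^2$. By compactness, $\tau=\max c(\cU,\cV)<1$.

Let $p,q$ be the components of $\cA(Y),\cA(Y')$ orthogonal to $S_1\cap S_2$. Then
\[
\|p+q\|^2\le(1+\tau)(\|p\|^2+\|q\|^2)\le\omega\|p-q\|^2 ,
\]
with equality for a maximizing pair of unit vectors. This is \eqref{eq:angle}.

Now consider smaller subspaces. Choose $N\in\cU\otimes\cV$ so that $R=Y+Y'-N$ is
$\cA$-orthogonal to $\cU\otimes\cV$, and put $T=\cA^*\cA(R)$. Then $u^\top Tv=0$
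for all $u\in\cU$ and $v\in\cV$. Since $d_1,d_2\ge2r$, we can choose
$r$-dimensional spaces $\cV'$ and then $\cU'$ with
\[
\cV\subseteq\cV'\subseteq(T^\top\cU)^\perp,\qquad
\cU\subseteq\cU'\subseteq(T\cV')^\perp .
\]
The matrix $R$ is $\cA$-orthogonal to $\cU'\otimes\cV'$. Hence the left side of
\eqref{eq:angle} is unchanged on passing to $(\cU',\cV')$, while the right side
can only decrease.
\end{proof}

\begin{lemma}\label{lem:cross}
For all $u,u'\in\R^{d_1}$ and $v,v'\in\R^{d_2}$,
\begin{equation}\label{eq:cross}
|uv^\top|\,|u'v'^\top|\le\omega\,|uv'^\top|\,|u'v^\top| .
\end{equation}
\end{lemma}

\begin{proof}
The four matrices lie in a block that we identify with $\R^{2\times2}$. On it,
$|\cdot|^2$ is positive definite and $\det$ is a quadratic form of signature
$(2,2)$. Hence there is a basis $P_1,P_2,N_1,N_2$ that is orthogonal for both
forms, with $\det P_i=1$ and $\det N_i=-1$.

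Multiplying on the left by $P_1^{-1}$, assume $P_1=I$. The polarization of $\det$
is proportional to $\Tr X\Tr Y-\Tr(XY)$, so the other three matrices are
traceless. In particular $P_2^2=-I$, and after a similarity
$P_2=e_1e_2^\top-e_2e_1^\top$. Then $N_1,N_2$ are symmetric. After a rotation and
a change of sign, $N_1=e_1e_1^\top-e_2e_2^\top$ and
$N_2=e_1e_2^\top+e_2e_1^\top$.

Both $P_2$ and $N_2$ are $\cA$-orthogonal to $e_1e_1^\top=(P_1+N_1)/2$. Apply
\eqref{eq:angle} with $\cU=\cV=\R e_1$, $Y=e_1e_2^\top$ and $Y'=\pm e_2e_1^\top$.
It gives $\omega^{-1}\le|P_2|^2/|N_2|^2\le\omega$. The numbering was arbitrary, so
the same holds for every ratio $|P_i|^2/|N_j|^2$.

A rank-one matrix $M=\sum_i(p_iP_i+n_iN_i)$ has $p_1^2+p_2^2=n_1^2+n_2^2$. In the
present coordinates, it follows that $4|M|^2/\|M\|_F^2$ is a convex combination of
the $|P_i|^2$ plus a convex combination of the $|N_j|^2$. Any two such sums are
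within a factor $\omega$. Since $\|uv^\top\|_F=\|u\|\|v\|$, this proves
\eqref{eq:cross}.
\end{proof}

\begin{lemma}\label{lem:signs}
Let $G$ be a positive definite operator on $\R^{2r\times2r}$. Suppose that the norm
$|X|=\langle X,GX\rangle^{1/2}$ satisfies \eqref{eq:angle} for all
$r$-dimensional $\cU,\cV\subseteq\R^{2r}$. Then for $H\in\{G,G^{-1}\}$,
\[
\lambda_{\max}(H)\le\omega\max_{\|u\|=\|v\|=1}\langle uv^\top,H(uv^\top)\rangle .
\]
\end{lemma}

\begin{proof}
Let $H=G$. Denote the left side by $\lambda$ and the maximum on the right by
$\lambda_1\le\lambda$. Let $X=\sum_{j=1}^{2r}\sigma_ju_jv_j^\top$ be a full SVD of
a top eigenvector of $G$, with $\|X\|_F=1$. Choose $\epsilon\in\{\pm1\}^{2r}$
uniformly subject to $\sum_j\epsilon_j=0$, and put
\[
\cU=\operatorname{span}\{u_j:\epsilon_j=1\},\qquad
\cV=\operatorname{span}\{v_j:\epsilon_j=-1\},\qquad
X_\epsilon=\sum_j\epsilon_j\sigma_ju_jv_j^\top .
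\]
The matrix $X$ is orthogonal to $\cU\otimes\cV$. As it is an eigenvector,
$|X|^2_{\cU,\cV}=\lambda$. Therefore $\lambda\le\omega|X_\epsilon|^2$ by
\eqref{eq:angle}. For $j\ne l$ we have $\E\epsilon_j\epsilon_l=-c$ with
$c=1/(2r-1)$, so
\[
\E|X_\epsilon|^2=(1+c)\sum_j\sigma_j^2|u_jv_j^\top|^2-c\,|X|^2
\le(1+c)\lambda_1-c\lambda\le\lambda_1 .
\]
This proves the claim for $G$.

It remains to check that $G^{-1}$ satisfies the same hypothesis. Let
$T_{\cU,\cV}=\cU\otimes\R^{2r}+\R^{2r}\otimes\cV$. Inequality \eqref{eq:angle} says
that the involution $Y+Y'\mapsto Y-Y'$ of $T_{\cU,\cV}/(\cU\otimes\cV)$ has norm at
most $\sqrt\omega$. Under the Frobenius pairing, the dual of this quotient is
\[
(\cU\otimes\cV)^\perp/\,T_{\cU,\cV}^\perp
=T_{\cU^\perp,\cV^\perp}/(\cU^\perp\otimes\cV^\perp),
\]
with the norm induced by $G^{-1}$. The adjoint involution is $+1$ on
$\cU\otimes\cV^\perp$ and $-1$ on $\cU^\perp\otimes\cV$. Up to sign, it is the
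involution of the $r$-dimensional pair $(\cU^\perp,\cV^\perp)$. An operator and its
adjoint have equal norms, which completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
For the first inequality, change bases so that \eqref{eq:rip} holds with $k=2r$
and with $P,Q$ the identity. In \eqref{eq:angle}, the matrices $Y+Y'$ and $Y-Y'$
have equal Frobenius distances from $\cU\otimes\cV$, and all matrices involved have
rank at most $2r$. Hence $|Y+Y'|^2_{\cU,\cV}\le L|Y-Y'|^2_{\cU,\cV}$. By the
equality case of Lemma~\ref{lem:angle}, $\omega\le L$.

For the second inequality, fix $u_0,v_0$ with $|u_0v_0^\top|=1$. The maps
$u\mapsto|uv_0^\top|$ and $v\mapsto|u_0v^\top|$ are Euclidean norms. Choose bases
in which they are the standard ones. Applying \eqref{eq:cross} in both directions
gives
\begin{equation}\label{eq:rankone}
\omega^{-2}\|u\|^2\|v\|^2\le|uv^\top|^2\le\omega^2\|u\|^2\|v\|^2 .
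\end{equation}
Next we show that
\begin{equation}\label{eq:op}
\|X\|_2^2\le\omega^4|X|^2\qquad\text{whenever }\rank(X)\le2r .
\end{equation}
Split the SVD of $X\ne0$ as $Y+Y'$, where each part has at most $r$ terms and $Y$
contains the leading one. Let $\cU$ be the column space of $Y$, and $\cV$ the row
space of $Y'$. Since $2Y=X+(Y-Y')$, inequality \eqref{eq:angle} gives
$|Y|_{\cU,\cV}\le\sqrt\omega\,|X|$. So there is $X'\in Y+\cU\otimes\cV$ with
$|X'|^2\le\omega|X|^2$. Its rank is at most $\rank(Y)$. It agrees with $X$ on the
leading right singular vector of $X$, and thus $\|X'\|_2\ge\|X\|_2$. Repeat this
step for $X'$, taking $Y$ to be its leading term alone. The result is a rank-one
matrix $X''$ with $\|X''\|_2\ge\|X\|_2$ and $|X''|^2\le\omega^2|X|^2$. Now
\eqref{eq:op} follows from \eqref{eq:rankone}.

Every matrix of rank at most $2r$ lies in a $2r\times2r$ block. Let $G$ be the
compression of $\cA^*\cA$ to this block. Lemma~\ref{lem:signs} and
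\eqref{eq:rankone} give $\lambda_{\max}(G)\le\omega^3$. For unit vectors $u,v$
with $uv^\top$ in the block, \eqref{eq:op} gives
\[
\langle uv^\top,G^{-1}(uv^\top)\rangle=\max_X\frac{(u^\top Xv)^2}{|X|^2}\le\omega^4 ,
\]
where $X$ ranges over the nonzero matrices in the block. By Lemma~\ref{lem:signs},
$\lambda_{\max}(G^{-1})\le\omega^5$. Therefore
$\omega^{-5}\|X\|_F^2\le|X|^2\le\omega^3\|X\|_F^2$ for all $X$ of rank at most
$2r$, and $K_{2r}\le\omega^8$. \qed

\section{Proofs of Corollary~\ref{cor:localglobal} and
Proposition~\ref{prop:basin} (Critical Points)}\label{app:critical}
Let $M$ have rank $r$, and put $\sigma=\sigma_r(M)$ and $D=M-M^*$. Let $\cU,\cV$ be
the column and row spaces of $M$, and let $S$ be the orthogonal projection of
$M^*$ onto $\cU^\perp\otimes\cV^\perp$. Then
\begin{equation}\label{eq:EY}
\|D\|_F^2\ge2s\sigma\|S\|_*+(1-s^2)\|S\|_F^2\qquad\text{for all }s\in[0,1].
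\end{equation}
Indeed, let $O$ be the partial isometry in the polar decomposition of $S$. By the
Eckart--Young theorem, $M$ is a best rank-$r$ approximation of $M+\sigma O$.
Expanding $\|D+\sigma O\|_F^2\ge\|\sigma O\|_F^2$ gives the case $s=1$. For general
$s$, apply this case to the matrix obtained from $M^*$ by scaling $\cU^\perp$ on
the left and $\cV^\perp$ on the right by $\sqrt s$.

If $M=UV^\top$ for a critical point $(U,V)$, then $\Gamma=\cA^*\cA(D)$ lies in
$\cU^\perp\otimes\cV^\perp$. Consequently,
\begin{equation}\label{eq:crit}
|D|^2=-\langle\Gamma,S\rangle\qquad\text{and}\qquad|D|\le|S| .
\end{equation}

Corollary~\ref{cor:localglobal} follows from Theorem~\ref{thm:main}, the bound
$(8/7)^8<3$ and the next lemma. The threshold in the lemma is known
\cite{ZSL19,Zha21,MZ26}. We include a proof of the unregularized asymmetric form
that we need.

\begin{lemma}\label{lem:three}
If $K_{2r}(\cA)<3$, then every critical point of \eqref{eq:f} with a positive
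semidefinite Hessian satisfies $UV^\top=M^*$.
\end{lemma}

\begin{proof}
Assume \eqref{eq:rip} with $P,Q$ the identity and $L<3$. Put $M=UV^\top$,
$D=M-M^*$ and $\Gamma=\cA^*\cA(D)$. The Hessian condition is
\[
|\dot UV^\top+U\dot V^\top|^2+2\langle\Gamma,\dot U\dot V^\top\rangle\ge0 .
\]
If $\rank(M)<r$, then one factor has a kernel, say $Uc=0$ with $c\ne0$. Taking
$\dot U=\varepsilon pc^\top$, $\dot V=qc^\top/\varepsilon$ and $\varepsilon\to0$
gives $p^\top\Gamma q\ge0$ for all $p,q$. Hence $\Gamma=0$ and $D=0$.

Otherwise, we may replace $(U,V)$ by the balanced factors given by the SVD of $M$.
Taking $\dot U=pe_r^\top$ and $\dot V=qe_r^\top$, with unit vectors $p\perp\cU$ and
$q\perp\cV$, gives $\|\Gamma\|_2\le L\sigma$. Suppose $D\ne0$. By \eqref{eq:crit},
$b=\|S\|_F^2>0$ and $|D|^2=sLb$ for some $s\in(0,1]$. Also
$sLb\le L\sigma\|S\|_*$, so \eqref{eq:EY} gives $\|D\|_F^2\ge(1+s^2)b$.

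Let $H$ be the compression of $\cA^*\cA$ to the span of $D$ and $S$, whose elements
have rank at most $2r$. Then $(H-I)(LI-H)\succeq0$, and
$\|HD\|_F^2\ge\langle\Gamma,S\rangle^2/b=s^2L^2b$. Hence
\[
s^2L^2b+L(1+s^2)b\le\|HD\|_F^2+L\|D\|_F^2\le(1+L)sLb .
\]
This reads $1\le(1+L)s(1-s)$, which contradicts $L<3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:basin}]
For the lower bound, assume \eqref{eq:rip} with $P,Q$ the identity. A critical
point with $M=0$ has relative residual one. If $M\notin\{0,M^*\}$, then
\eqref{eq:crit} and \eqref{eq:EY} give
$\|D\|_F\le\sqrt L\|S\|_F\le\sqrt L\|D\|_F^2/(2\sigma)$. Therefore
$|M^*|\le\sqrt L(\sigma+\|D\|_F)\le\frac32L|D|$, as required.

The last inequality follows from $1-\tau_1^2\le4/\omega_1$ and
Theorem~\ref{thm:main}. For the middle one, we may assume $\tau=\tau_1>0$. For
nonzero $u,v$ and arbitrary $x,z$, put
\[
p=\cA(uz^\top),\quad q=\cA(xv^\top),\quad \nu=\cA(uv^\top)/|uv^\top|,\quad
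\Lambda=\tau\|p\|^2+\tau\|q\|^2-2\langle p,q\rangle .
\]
By the proof of Lemma~\ref{lem:angle}, the components of $p,q$ orthogonal to $\nu$
contribute a nonnegative amount to $\Lambda$. Hence
\[
\Lambda+\tfrac{1-\tau}2\langle p+q,\nu\rangle^2\ge0 .
\]
Choose $(u,z,x,v)$ so that $p,q$ are unit vectors orthogonal to $\nu$ with
$\langle p,q\rangle=\tau$. Both terms then vanish, so the gradient of $\Lambda$ is
zero at this point. For the ground truth $M^*=xv^\top$ we have the identity
$f(u,\tau z)=\tau\Lambda+(1-\tau^2)|M^*|^2$. Thus $(u,\tau z)$ is a critical point
with relative squared residual $1-\tau^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower} (Arbitrary Features)}\label{app:lower}
\textbf{Scaling.} By identifiability, $|uv^\top|^2\ge c\|u\|^2\|v\|^2$ for some
$c>0$. Hence $\sum_i(a_i^\top Pa_i)(b_i^\top Qb_i)\ge c\Tr P\Tr Q$ for positive
definite $P,Q$, and this sum attains a minimum subject to $\det P=\det Q=1$.
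Replace $a_i,b_i$ by $P^{1/2}a_i,Q^{1/2}b_i$ and rescale $\cA$. The first-order
conditions become
\[
\sum_i\|b_i\|^2a_ia_i^\top=d_2I,\qquad\sum_i\|a_i\|^2b_ib_i^\top=d_1I .
\]
Put $w_i=\|a_i\|^2\|b_i\|^2$. If $i$ is drawn with probability $w_i/(d_1d_2)$, the
unit vectors $a_i/\|a_i\|$ and $b_i/\|b_i\|$ have second moments $I/d_1$ and
$I/d_2$. The event $w_i\ge t/2$ has probability at least $1/2$. Draw
$i_1,i_2,\dots$ independently, conditioned on this event, and call the resulting
unit vectors $u_j,v_j$. For $j\ne l$,
\begin{equation}\label{eq:moments}
\E|u_jv_l^\top|^2\le4,\qquad\E(u_j^\top u_l)^2\le2/t,\qquad\E(v_j^\top v_l)^2\le2/t .
\end{equation}
Here we used $t\le\min\{d_1,d_2\}$, which holds because identifiability implies
$m\ge\max\{d_1,d_2\}$. In addition, every matrix $X$ satisfies
\begin{equation}\label{eq:heavy}
|X|^2\ge\tfrac t2\,(u_j^\top Xv_j)^2 .
\end{equation}

\textbf{Part (i).} By \eqref{eq:moments}, some outcome has
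$|u_1v_2^\top||u_2v_1^\top|\le4$. Then \eqref{eq:cross} and \eqref{eq:heavy} give
$\omega_r\ge t/8$. Hence $\tau_r^2\ge1-4/\omega_r\ge1-32/t$.

\textbf{Part (ii).} For $\epsilon\in\{\pm1\}^J$, let $x_\epsilon=\sum_j\epsilon_ju_j$
and $z_\epsilon=\sum_j\epsilon_jv_j$, and define
\[
\Phi(\epsilon)=\frac1t\Big|\sum_{j\ne l}\epsilon_j\epsilon_lu_jv_l^\top\Big|^2
+\sum_j\big[(u_j^\top x_\epsilon-\epsilon_j)^2+(v_j^\top z_\epsilon-\epsilon_j)^2\big].
\]
For uniformly random signs, \eqref{eq:moments} gives
$\E\Phi\le12J^2/t\le12/2500$. By Markov's inequality, we can fix the indices so
that at least $3/4$ of the sign vectors are \emph{good}, meaning $\Phi\le1/50$. For
good $\epsilon,\epsilon'$ and all $j$,
\begin{equation}\label{eq:good}
|x_\epsilon z_\epsilon^\top-x_{\epsilon'}z_{\epsilon'}^\top|^2\le0.08\,t,\qquad
\epsilon_ju_j^\top x_\epsilon\ge0.85,\qquad\epsilon_jv_j^\top z_\epsilon\ge0.85 .
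\end{equation}
Since $J+r-1\le\min\{d_1,d_2\}$, there are matrices $U_0,V_0$ with $r-1$ orthonormal
columns that are orthogonal to all $u_j$ and to all $v_j$, respectively. For a
large $\lambda$, put $M_\epsilon=\lambda U_0V_0^\top+x_\epsilon z_\epsilon^\top$. Let
the ground truth $M^*$ be one of the good $M_\epsilon$, and consider
\[
\mathcal L=\{M:\rank(M)\le r,\ f(M)\le t/4\}.
\]
By identifiability, $\mathcal L$ is compact, and $\|M-M^*\|_F$ is bounded on it
independently of $\lambda$.

Write $M\in\mathcal L$ in block form with respect to the ranges of $U_0,V_0$ and
their complements. The first diagonal block is $\lambda I+\mathcal O(1)$, and the
other blocks are $\mathcal O(1)$. Thus the Schur complement $S(M)$ is continuous,
has rank at most one, and differs from the second diagonal block by
$\mathcal O(1/\lambda)$. For $r=1$ it is $M$ itself. By \eqref{eq:heavy} and
\eqref{eq:good}, for large $\lambda$,
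\[
u_j^\top S(M)v_j\ge0.85^2-1/\sqrt2-\mathcal O(1/\lambda)>0\qquad\text{for all }j .
\]
As $S(M)$ has rank one, none of the numbers $u_1^\top S(M)v_j$ vanishes. Their sign
pattern is therefore locally constant on $\mathcal L$. At a good $M_\epsilon$ it
equals $(\epsilon_1\epsilon_j)_j$.

Consequently, the good matrices realize at least $\frac34\,2^{J-1}$ patterns, of
which at least $2^{J-2}$ differ from that of $M^*$. For each of these, minimize $f$
over the compact and relatively open part of $\mathcal L$ with that pattern. The
minimum is at most $0.08\,t<t/4$, so the minimizer is a local minimum among all
matrices of rank at most $r$. Any factorization of it is a bad local minimum of
\eqref{eq:f}. A path from it to $M^*$ must leave $\mathcal L$, and
$t/4>3\cdot0.08\,t$. \qed

\section{Proof of Theorem~\ref{thm:gauss} (Gaussian Features)}\label{app:gauss}
Put $w=1/\gamma$ and $d=\max\{d_1,d_2\}$. Terms written $o(1)$ tend to zero in
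probability.

\begin{lemma}\label{lem:gauss}
Let the pairs $(a_i,b_i)$ be i.i.d.\ copies of $(a,b)$, where $a$ and $b$ are
standard Gaussian and either independent or equal. Fix $k$. Uniformly over $X$ with
$\rank(X)\le k$ and $\|X\|_F=1$,
\[
-o(1)\le\frac1m\sum_i(a_i^\top Xb_i)^2-\E(a^\top Xb)^2\le w+o(1).
\]
\end{lemma}

\begin{proof}
Constants may depend on $k$. Let $y_i=a_i^\top Xb_i$. For a fixed $T$,
symmetrization and contraction \cite[Chapter~6]{Ver18} give
\[
\E\sup_X\Big|\frac1m\sum_i\min\{y_i^2,T^2\}-\E\min\{y_1^2,T^2\}\Big|
\le CT\,\E\Big\|\frac1m\sum_i\epsilon_ia_ib_i^\top\Big\|_2\le C'T\sqrt{d/m},
\]
where the $\epsilon_i$ are random signs. The last step uses Bernstein's inequality
and a net. Since $\E y_1^4\le C$, letting $T\to\infty$ proves the lower bound.

For $S\subseteq[m]$, let $A_S,B_S$ have rows $a_i,b_i$ with $i\in S$. For $|S|=j$,
the norm $\|A_S\|_2$ exceeds $\sqrt{d_1}+\sqrt j+s$ with probability at most
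$e^{-s^2/2}$. By a union bound, with probability tending to one,
$\|A_S\|_2\le\sqrt{d_1}+C\sqrt{j\log(em/j)}$ for all $S$, and likewise for $B_S$.
The vector $(y_i)_{i\in S}$ is the diagonal of $A_SXB_S^\top$. Therefore
\[
\sum_{i\in S}y_i^2\le\|A_S\|_2^2\|B_S\|_2^2,\qquad
\sum_{i\in S}|y_i|\le\sqrt k\,\|A_S\|_2\|B_S\|_2 .
\]
By the first bound, the $\lceil\sqrt d\,\rceil$ largest terms $y_i^2$ sum to at most
$(w+o(1))m$. By the second, the $j$-th largest $|y_i|$ is at most
$C(d/j+\log(em/j))$. So for a fixed $\varepsilon\in(0,1)$, the terms with
$\sqrt d<j\le\varepsilon m$ sum to at most
$C(d^{3/2}+\varepsilon m\log^2(e/\varepsilon))$. All remaining terms have
$|y_i|\le T=C\log(e/\varepsilon)$ for large $d$, and are covered by the truncated
sum above. Letting $\varepsilon\to0$ proves the upper bound.
\end{proof}

If $\gamma>1/2$, the lemma gives $K_{2r}\le1+w+o(1)$ with $1+w<3$. Part (i) then
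follows from Lemma~\ref{lem:three}.

For part (ii) we have $w>2$. Rotate the coordinates, using only the first two
measurements, so that $a_ib_i^\top/\sqrt m=\sqrt w\,e_ie_i^\top+o(1)$ in Frobenius
norm for $i=1,2$. Let $p=(e_1+e_2)/\sqrt2$, $q=(e_1-e_2)/\sqrt2$ and $s=w/(w+2)$,
and put
\[
M^*=2pp^\top+4\sum_{j=3}^{r+1}e_je_j^\top,\qquad
M_0=2s\,qq^\top+4\sum_{j=3}^{r+1}e_je_j^\top .
\]
Define $\|X\|_w^2=\|X\|_F^2+w(X_{11}^2+X_{22}^2)$ and $g(M)=\|M-M^*\|_w^2$. Apply
Lemma~\ref{lem:gauss} to the other $m-2$ measurements. It gives $f/m\ge g-o(1)$,
uniformly on bounded sets of matrices of rank at most $r$. By the law of large
numbers, $f(M_0)/m=g(M_0)+o(1)$.

We claim that $M_0$ is a strict local minimum of $g$ on the rank-$r$ manifold.
Direct computation gives $\nabla g(M_0)=-4(1+s)pp^\top$, which is normal to the
manifold. The second-order term in a tangent direction $W$ is therefore
\[
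\|W\|_w^2-4(1+s)\,p^\top WM_0^+Wp
=\|W\|_w^2-\frac{4(w+1)}w\,\alpha\alpha'-(1+s)\sum_{j=3}^{r+1}\alpha_j\alpha_j' .
\]
Here $M_0^+$ is the pseudoinverse, and $\alpha=p^\top Wq$, $\alpha'=q^\top Wp$,
$\alpha_j=p^\top We_j$ and $\alpha_j'=e_j^\top Wp$ are distinct orthonormal
coordinates of $W$. Each form $\alpha_j^2+\alpha_j'^2-(1+s)\alpha_j\alpha_j'$ is
positive definite, as $s<1$. Since $W_{11}-W_{22}=\alpha+\alpha'$, the terms in
$\alpha,\alpha'$ together with $w(W_{11}^2+W_{22}^2)$ are at least
\[
(w+1)\Big(\frac12-\frac1w\Big)(\alpha+\alpha')^2
+\Big(\frac32+\frac1w\Big)(\alpha-\alpha')^2 .
\]
This is positive definite because $w>2$, and the claim follows.

Hence there are $\eta\in(0,1)$ and $\Delta>0$ such that $g(M)\ge g(M_0)+\Delta$
whenever $\rank(M)\le r$ and $\|M-M_0\|_F=\eta$. They do not depend on the
dimensions, since rotations that fix the first $r+1$ coordinates move any such $M$
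into the leading $(2r+1)\times(2r+1)$ block. With probability tending to one, the
minimum of $f$ over the matrices of rank at most $r$ within distance $\eta$ of $M_0$
is thus attained at distance less than $\eta$. Since $\|M_0-M^*\|_F>2$, it is a bad
local minimum. \qed

\section{Proofs of Theorem~\ref{thm:pr} and Corollary~\ref{cor:pr} (Phase
Retrieval)}\label{app:pr}
We use the symmetric four-linear form
$[uvxy]=\sum_i(a_i^\top u)(a_i^\top v)(a_i^\top x)(a_i^\top y)$, with powers
denoting repeated arguments. Thus $f(x)=[x^4]-2[x^2y^2]+[y^4]$.

For a subspace $F$ of dimension at least two, let $\rho_F\ge\rho$ be the minimum in
\eqref{eq:rho} over $u,v\in F$. We have $\rho_F<1$, since some $a_i$ is orthogonal
to one nonzero vector of $F$ but not to another. Take a minimizer with
$[u^4]=[v^4]=1$. The first-order conditions give $[uv^3]=\rho_F[u^3v]$ and
$[u^3v]=\rho_F[uv^3]$. Hence
\begin{equation}\label{eq:normal}
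[u^4]=[v^4]=1,\qquad[u^2v^2]=\rho_F,\qquad[u^3v]=[uv^3]=0 .
\end{equation}
The pair $u\pm v$ has ratio $(1-\rho_F)/(1+3\rho_F)\ge\rho_F$, so $\rho_F\le1/3$.

\subsection{Sufficiency}
Let $\rho\ge\rho_*$, and suppose that $x\ne\pm y$ is a local minimum. By
restricting $f$ to a line, $x$ and $y$ must be linearly independent. Let $F$ be
their span, and put $m_j=[x^{4-j}y^j]$, scaled so that $m_0=1$. The first-order
conditions in $F$ give $m_2=1$ and $m_3=m_1$. The second-order condition gives
$m_4\le3-2m_1^2$. With $s=1-m_1^2\ge0$ and $t=m_4-1\ge0$, this reads $t\le2s$.

The classical invariants of a binary quartic \cite{Olv99} are
\[
I_2=m_0m_4-4m_1m_3+3m_2^2=t+4s,\qquad I_3=\det(m_{i+j})_{i,j=0}^2=ts .
\]
The ratio $I_3^2/I_2^3$ does not depend on the basis of $F$. Evaluating it also in
the basis \eqref{eq:normal},
\[
h(\rho_F):=\frac{\rho_F^2(1-\rho_F^2)^2}{(1+3\rho_F^2)^3}
=\frac{t^2s^2}{(t+4s)^3}\le\frac s{54}\le\frac1{54}.
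\]
The first inequality holds because $t^2/(t+4s)^3$ increases for $t\le8s$. The
function $h$ is strictly increasing on $[0,1/3]$, and $h(\rho_*)=1/54$. So equality
holds throughout, which means $m_1=0$ and $m_4=3$. But then
$f(\sqrt{1-3\varepsilon^2}\,x+\varepsilon y)=f(x)-6\varepsilon^4$, a contradiction.

\subsection{Necessity}
Let $\rho<\rho_*$, and take $u,v$ as in \eqref{eq:normal} with $F=\R^d$. Put
\[
x_0=u-v,\qquad y_0=u+v,\qquad\tau=\frac{1-\rho}{1+3\rho}>\frac1{\sqrt3}.
\]
We show that $\sqrt\tau\,x_0\ne\pm y_0$ is a local minimum for the ground truth
$y_0$. Define $\Lambda(x,y)=\tau[x^4]+\tau[y^4]-2[x^2y^2]$. Then
$f(\sqrt\tau\,x)=\tau\Lambda(x,y_0)+(1-\tau^2)[y_0^4]$ and $\Lambda(x_0,y_0)=0$. It
thus suffices to prove that $\Lambda(x,y_0)\ge0$ for $x$ near $x_0$.

Let $u'=(y+x)/2$, $v'=(y-x)/2$ and $\ell(x,y)=[u'^4]^{1/2}-[v'^4]^{1/2}$. Expanding,
and using the definition of $\rho$,
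\[
\Lambda+2(1-\tau)\ell^2
=4(1+3\tau)\big([u'^2v'^2]-\rho\,[u'^4]^{1/2}[v'^4]^{1/2}\big)\ge0 .
\]
The left side is smooth near $(x_0,y_0)$, where both it and $\ell$ vanish. Hence
$\nabla\Lambda(x_0,y_0)=0$. Near a zero, the gradient of a smooth nonnegative
function is at most a constant times its square root. Therefore, near $(x_0,y_0)$,
\begin{equation}\label{eq:grad}
\Lambda<0\quad\Longrightarrow\quad
\ell\ne0\ \text{ and }\ \|\nabla\Lambda\|\le C|\ell| ,
\end{equation}
where the gradient is taken in both $x$ and $y$.

Put $\phi(x)=[x^3y_0]$ and $\psi(x)=[xy_0^3]$. Both vanish at $x_0$. Since
$[u'^4]-[v'^4]=(\phi+\psi)/2$ at $y=y_0$, we have
$|\ell(x,y_0)|\asymp|\phi+\psi|$ near $x_0$. The derivative of
$\Lambda(\cdot,y_0)$ in the direction $y_0$ is $4(\tau\phi-\psi)$. Its second
derivative in that direction at $x_0$ is $4(3\tau^2-1)[y_0^4]>0$. By the implicit
function theorem, every $x$ near $x_0$ can be moved slightly along $y_0$ to a point
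with $\tau\phi=\psi$, without increasing $\Lambda$.

So if the claim fails, $x_0$ lies in the closure of the semialgebraic set
\[
\{x:\ \Lambda(x,y_0)<0,\ \tau\phi(x)=\psi(x)\}.
\]
By the curve selection lemma \cite[Lemma~3.1]{Mil68}, there is an analytic curve
$x(s)$ with $x(0)=x_0$ that lies in this set for small $s>0$. Along it,
$|\ell|\asymp|\phi|$, so $\phi\ne0$ by \eqref{eq:grad}. Now pair the velocity
$\dot x$ of the curve with the gradient of $\Lambda$ in the \emph{other} variable:
\[
\langle\nabla_y\Lambda(x,y_0),\dot x\rangle
=4\tau[y_0^3\dot x]-4[x^2y_0\dot x]
=4\tau\dot\psi-\tfrac43\dot\phi=4\big(\tau^2-\tfrac13\big)\dot\phi .
\]
By \eqref{eq:grad}, $|\dot\phi|\le C'|\phi|$. Since $\phi(x_0)=0$, Gr\"onwall's
inequality gives $\phi\equiv0$ along the curve, a contradiction. \qed

\subsection{Proof of Corollary~\ref{cor:pr}}
Fix $v$ with $[v^4]=1$, and choose coordinates in which $[u^2v^2]=\|u\|^2$. By the
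Cauchy--Schwarz inequality and Theorem~\ref{thm:pr}, $1\le[u^4]\le\rho_*^{-2}$ on
the unit sphere. The upper bound gives $\|a_i\|^4\le\rho_*^{-2}$ for all $i$.
Averaging the lower bound over the sphere gives $\sum_i\|a_i\|^4\ge d(d+2)/3$.
Hence $m\ge\rho_*^2d^2/3\ge d^2/126$.

For Gaussian vectors, put $w=1/\gamma$. Lemma~\ref{lem:gauss} with $a=b$ gives
$[u^2v^2]/m\ge1-o(1)$ and $[u^4]/m\le3+w+o(1)$, uniformly over unit vectors. Both
bounds are attained up to $o(1)$ at $u=a_1/\|a_1\|$ and $v=a_2/\|a_2\|$, by the law
of large numbers for the other measurements. Therefore $\rho\to1/(3+w)$ in
probability. Since $1/\rho_*=3+\sqrt{12}$, the claim follows from
Theorem~\ref{thm:pr}. \qed

\end{document}
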